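# A Data-Rate Theorem for Deterministic Quantized Averaging in Indefinitely Open Multi-Agent Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how long messages must be for deterministic agents to compute a quantized average in a directed, time-varying network that never closes. Agents come from a pool of size $N\le\infty$, and at most $n$ are active at a time. Information floods the network in $D$ steps, and at most $C$ agents arrive in any $D$ steps. Agents have unique identifiers, know their outgoing links but not who is at the other end, can transmit before leaving, and restart if they return. Suppose that $n,C,D$ exceed a constant, that $D$ and the input range $K\ge3$ are polynomially bounded in $n$, and that $C+D\ge n^{\varepsilon}$ for a fixed $\varepsilon>0$. Then the least number of bits per message is
$$\Theta\big(\min\{\log N,\ \min\{C,D\}\log n\}\big).$$
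At this order, an explicit algorithm computes the exact average of the initially active agents in polynomial time. Below a small constant fraction of it, no deterministic algorithm does appreciably better in the worst case than guessing the midpoint of the input range, whatever its memory and delay. In the same regime, we determine the order of the rate of every symmetric function of inputs from a fixed finite set. Only three orders occur.

## 1 Introduction

In a multi-agent system with fixed membership, a narrow channel often slows averaging down without making it impossible. One bit per link and step suffices on fixed undirected graphs [3]. Under suitable assumptions, it also suffices on undirected graphs that change at every step [11, 12].

In an open multi-agent system (OMAS), nodes join and leave during the computation. Hu, Johansson and Rikos [1] recently gave quantized averaging algorithms for OMAS with dynamic directed links, in which a departing node hands its stored mass to a remaining neighbor. Their algorithms are randomized. Their convergence proofs use that the active set eventually stabilizes, or that the pool of potential participants is finite. Convergence time, total communication and sliding-window objectives are left open.

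This raises a basic question. If nodes keep arriving and leaving forever, can short messages still guarantee the quantized average? For deterministic algorithms the answer is no, even if every departing node makes its handoff. As in control over a finite-capacity channel [4], there is a minimum data rate. A message must be long enough to name either a member of the pool or a route through the newcomers.

**Main Contributions.** The model is that of the abstract and is defined in Section 3.

- We show that the minimum rate of deterministic quantized averaging is $\Theta(\min\{\log N,\min\{C,D\}\log n\})$. This holds when $n,C,D$ exceed a constant, $K\ge3$, $D$ and $K$ are polynomially bounded in $n$, and $C+D\ge n^\varepsilon$ (Theorem 1). For an infinite pool, $D=\Theta(n)$ and one arrival per step, messages therefore need $\Theta(n\log n)$ bits.
- We give a deterministic algorithm that attains this rate and returns the exact average in $O(nD+n^2D/(C+1))$ steps (Theorem 2). It uses the bounds $n,C,D$ and a common clock. It needs no identifiers to attain the second term of the minimum.
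- We prove a strong converse (Theorem 3). Below the threshold, a deterministic algorithm cannot distinguish a network whose average is always near $0$ from one whose average is always near $K$.
- In the same regime, we classify all symmetric functions on a fixed input alphabet by their minimum rate (Theorem 4).

The converse is a worst-case statement about deterministic algorithms, so it does not contradict [1]. With random bits and a small failure probability, logarithmic messages suffice (Remark 2).

**Paper Organization.** Section 2 reviews related work. Sections 3 and 4 give the model, the problem and the main theorem. Section 5 presents the algorithm, Section 6 the converse, and Section 7 the classification. Section 8 concludes, and the appendices contain the proofs.

## 2 Related Works

Real-valued consensus in OMAS is studied in [5, 6, 7]. The performance limits in [8] come from the delay with which information about random arrivals spreads, not from bandwidth. The closest work is [1], which builds on the randomized mass-splitting algorithm of [2]. We take the handoff condition and the mass variables from [1].

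For closed networks, finite-rate consensus on fixed graphs is treated in [3, 9]. Exact computation on anonymous undirected dynamic graphs is possible with logarithmic messages [10, 12] and with one-bit messages [11, 12]. Optimal termination times on directed dynamic graphs, with leaders and unrestricted messages, are found in [13]. Table 1 summarizes these results.

**Table 1.** Comparison with earlier work.

| Work | Membership | Links | Deterministic | Bits per message |
|---|---|---|---|---|
| [3] | closed | fixed, undirected | yes | one |
| [9] | closed | fixed, directed | yes | fixed in advance |
| [11, 12] | closed | dynamic, undirected | yes | one |
| [13] | closed | dynamic, directed | yes | unrestricted |
| [1] | open, finite pool | dynamic, directed | no | quantized; no lower bound |
| This paper | open, any pool | dynamic, directed | yes | tight order (regime of Theorem 1) |

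Several of our tools have precedents. Langberg, Schwartz and Bruck [14] study label assignment in static directed anonymous networks, and prove lower bounds on bandwidth and label length. Our algorithm repeatedly compares two classes and then merges them or splits one, as does [12, Section 3]. There the comparison counts undirected edges from both ends, whereas ours uses two injections. Our label compression follows the dictionary idea of [19].

The converse uses the covering principle of Angluin [17]. Its pigeonhole argument over identifiers is in the spirit of [18]. The distinction between functions of the set, the frequencies and the multiset of inputs comes from [15, 16]. The main new ingredient is Lemma 2, which duplicates a message without changing anything else that the departing nodes hand off.

## 3 Notation and Background

Logarithms are to base two, and $\log\infty=\infty$.

### 3.1 OMAS with Dynamic Communication Links

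The pool of potential participants has $N\le\infty$ nodes. Node $v_j$ has the unique identifier $j$ and an initial state $x_j\in\{0,\dots,K\}$. The nonempty set of nodes active at time $k\ge0$ is $\mathcal V[k]$. Step $k$ leads from time $k$ to time $k+1$, and its *remaining* nodes are
$$\mathcal R[k]=\mathcal V[k]\cap\mathcal V[k+1].$$
The other nodes of $\mathcal V[k]$ *depart at step* $k$. The nodes of $\mathcal V[k+1]\setminus\mathcal V[k]$ *arrive at time* $k+1$.

In step $k$ there are directed links from $\mathcal V[k]$ to $\mathcal R[k]$, with no loops or parallel links. The links leaving a node are numbered $1,\dots,d$ in an arbitrary way, and the numbers are called *ports*. Before sending, a node knows $d$ and whether it departs in this step. It does not know the identifiers of its out-neighbors. It sends one message through each port. Every remaining node then receives the multiset of messages sent to it.

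### 3.2 Rate-Limited Algorithms

An algorithm has *rate* $B\in\mathbb Z_+$ if all messages, including silence, belong to an alphabet of at most $2^B$ symbols. It is *deterministic* if the messages and outputs of a node are functions of its identifier, its initial state, the time, and its observations since its latest arrival. Thus a returning node starts afresh, as in the algorithm QAOD of [1].

Memory and local computation are unrestricted. The algorithm may depend on $N$, $K$ and the following three bounds.

**Assumption 1 (population and churn).** At most $n$ nodes are active at any time, where $2\le n\le N$. At most $C$ arrivals occur at any $D$ consecutive times.

**Assumption 2 (handoff).** Every departing node has at least one outgoing link.

**Assumption 3 (flooding time).** For every $k$, every node of $\mathcal V[k]$ reaches every node of $\mathcal R[k+D-1]$ by time $k+D$. Here "reaches" refers to a route that, in each step, either stays at a remaining node or crosses one link of that step.

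A network satisfying Assumptions 1–3 is *admissible*. Assumption 2 is the handoff condition of [1]. Assumption 3 is an open-network form of joint strong connectivity. It holds with $D=nT$ if the active set is constant and time is divided into windows of at most $T$ steps with strongly connected unions.

## 4 Problem Formulation

The average of the active nodes is
$$q[k]=\frac1{|\mathcal V[k]|}\sum_{v_j\in\mathcal V[k]}x_j .$$
In a network that never closes, $q[k]$ need not settle. We therefore fix the time to which the average refers and allow any finite delay.

**P.** For every admissible network and all initial states, there is a time $k_1$ such that, at every $k\ge k_1$, each node of $\mathcal R[k-1]$ outputs $\lfloor q[0]\rfloor$ or $\lceil q[0]\rceil$.

Nodes that have just arrived are exempt, since they have received nothing. Let $B^*$ be the least rate of a deterministic algorithm that solves **P**.

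**Theorem 1 (data-rate theorem).** *There is an absolute constant $c_0$ with the following property. Fix $\varepsilon\in(0,1]$, and suppose that $K\ge3$ and*
$$n,C,D\ge c_0,\qquad D,K\le n^{1/\varepsilon},\qquad C+D\ge n^\varepsilon. \tag{1}$$
*Then, with constants that depend only on $\varepsilon$,*
$$B^*=\Theta\big(\min\{\log N,\ \min\{C,D\}\log n\}\big).$$

The proof, in Section 6.2, combines Theorems 2 and 3. Neither of them needs the last two conditions in (1).

## 5 Exact Averaging at the Optimal Rate

### 5.1 Distributed Algorithm

**Packet Strategy.** Mass is stored in *packets*, and the node holding a packet is its *host*. A packet contains a mass vector, a mark bit, draft copies of both, an alarm bit, and working registers. A departing host sends its packet through port 1. A packet never moves otherwise.

Packets that meet at a node *fuse*. Their masses are added, and so are their draft masses. Their marks are combined by OR, and so are their draft marks. The alarm is set, and the other registers are taken from one of the packets by a fixed rule. Thus a node hosts at most one packet. Registers have fixed lengths, and any overflow is discarded.

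**Flooding Strategy.** A *flood* lasts $D$ steps. Some nodes supply values at its start. In each step, every node sends through all its ports the largest value it has seen in this flood.

By Assumption 3, all nodes that remain in the last step learn the largest supplied value, or learn that there was none. All hosts are among these nodes. The maximum may be replaced by any associative, commutative and idempotent operation.

**Selection Strategy.** Let $S$ and $T$ be disjoint nonempty sets of packets. The routine $\mathrm{Select}(S,T)$ has a fixed duration. If no fusion occurs while it runs, it returns a set $T'\subseteq T$ with
$$1\le |T'|\le |S|. \tag{2}$$
Sets of packets are represented by membership bits, and no node knows their sizes. Each packet of $T$ records a label, a flood finds the smallest recorded label, and $T'$ consists of the packets that recorded it. There are three ways to produce the labels.

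*(I) Identifiers, for $N<\infty$.* Each packet of $T$ records the identifier of its host.

*(II) Paths.* The hosts of $S$ start with the empty word. For $D$ steps, a node holding a word $\lambda$ sends $\lambda p$ through each port $p$. Each node then keeps the smallest of the words it has received and, if it held a word $\lambda$, of $\lambda0$. At the end, each packet of $T$ records the word of its host.

*(III) Dictionary, for $C\le D$.* Put $M=3C+1$ and $J=\lfloor n/(C+1)\rfloor+1$. A *name* is a pair $(\rho,i)$ with $1\le\rho\le J$ and $0\le i\le M$. A *tag* is a name followed by between $1$ and $M$ *hops* $(t,p)$, where $t$ is a step of the routine and $p$ is a port. Names and tags are the labels, and initially no node has one. Each round $\rho=1,\dots,J$ lasts $2D$ steps and has four parts.

1. The hosts of $S$ take the name $(\rho,0)$.
2. For $D$ steps, each node with a name, or with a tag of fewer than $M$ hops, sends its label extended by $(t,p)$ through each port $p$. An unlabelled node that receives tags adopts the smallest.
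3. Each tagged node supplies the set of all prefixes of its tag that have at least one hop, including the tag itself. Let $X$ be the union of these sets, ordered by number of hops and then lexicographically. A flood computes the list $F$ of the first $\min\{M,|X|\}$ elements of $X$.
4. A node whose tag is the $i$-th element of $F$ takes the name $(\rho,i)$. All tags are dropped.

Each packet of $T$ records the first label that it finds at one of its hosts.

**Algorithm 1.**

*Initialization.* Each $v_j\in\mathcal V[0]$ creates a marked packet of mass $(x_j,1)$. Masses are compared lexicographically.

*Phase (repeated until there is an output).* Each packet clears its alarm and copies its mass and mark into the drafts. Then:

1. Flood the largest mass $u$ of a marked packet. Let $S$ be the set of marked packets of mass $u$. All other packets clear their draft marks.
2. Flood the largest mass $u'$ of a packet outside $S$. Let $T$ be the set of packets outside $S$ with mass $u'$. If all packets are in $S$, they store $u$ as a draft output and wait until Stage 6 is due.
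3. Compute $T'=\mathrm{Select}(S,T)$.
4. Compute $S'=\mathrm{Select}(T',S)$.
5. Flood whether $S\setminus S'$ is empty. If it is, set the draft masses to $u+u'$ in $S$ and to zero in $T'$. Otherwise, the packets of $S\setminus S'$ clear their draft marks.
6. Flood the OR of the alarms, as they stand at the start of this stage. If it is one, discard the drafts. Otherwise, replace masses and marks by their drafts, delete the packets of mass zero, and accept the draft output if there is one.

*Output.* An accepted output $u=(y,z)$ is kept in the packets and forwarded by every node that learns it. Each such node outputs $y/z$.

**Intuition.** Anonymous packets cannot be counted directly. However, (2) gives $|S'|\le|T'|\le|S|$, so $S'=S$ certifies that $|T'|=|S|$. The mass of $T'$ can then be moved to $S$ without being routed there. If $S'\ne S$, the marked set shrinks instead. Departures can spoil a phase only by fusing packets, which happens fewer than $n$ times however many nodes come and go.

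### 5.2 Correctness Analysis

**Theorem 2 (achievability).** *Let $K\ge1$. On every admissible network, every output of Algorithm 1 equals $q[0]$. At every $k\ge k_1$, all nodes of $\mathcal R[k-1]$ have an output. The rate and $k_1$ are as follows.*

| Routine | Rate | $k_1$ |
|---|---|---|
| (I), for $N<\infty$ | $O(\log N+\log K)$ | $O(nD)$ |
| (II) | $O(D\log n+\log K)$ | $O(nD)$ |
| (III), for $C\le D$ | $O((C+1)\log(nD)+\log K)$ | $O(nD+n^2D/(C+1))$ |

*Routines (II) and (III) do not use identifiers.*

**PROOF.** See Appendix A. $\square$

**Remark 1 (other averages).** The algorithm can start at any time. Restarting it every $k_1$ steps gives $q[k]$ exactly, with delay $k_1$, at every multiple $k$ of $k_1$. To average over a time window, let each node active in the window create the mass $(x_j,1)$, hand masses off on departure, and start the phases when the window ends. This covers sliding-window and historical averages at chosen times, with a returning node counted once per stay. The rate grows by $O(\log H)$, where $H$ bounds the number of stays in the window.

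**Remark 2 (random bits).** Fix $\pi\in(0,1)$. In routine (I), let each packet of $T$ draw its label uniformly from $\lceil4n^3/\pi\rceil$ values. There are at most $4n$ calls, and each has a collision with probability at most $\pi/(4n)$. Hence rate $O(\log(nK/\pi))$ gives the exact average with probability at least $1-\pi$, for any pool and any churn.

## 6 Impossibility of Averaging below the Threshold

### 6.1 Cells

The converse uses networks built from short-lived subnetworks, called *cells*. Fix integers $r\ge2$, $h\ge1$, $L\ge1$, $\Delta\ge2$ and $P\ge hL+2$, and put
$$Z=(L\Delta)^h,\qquad g=10r\Delta .$$
Times in this subsection are measured from the start of the cell.

Consider the complete $L\Delta$-ary tree of depth $h$. Number its leaves $0,\dots,Z-1$ from left to right. The children of a vertex of depth $i$ are indexed by $(\ell,p)\in\{1,\dots,L\}\times\{1,\dots,\Delta\}$. Child $(\ell,p)$ has *time* $iL+\ell$ and *port* $p$. The top vertex has time $0$.

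A cell is specified by a partition $\Pi$ of the leaves into between $2$ and $3r+1$ intervals. It has four kinds of nodes.

**Splitters.** A vertex has a splitter if its leaves do not all lie in one interval of $\Pi$. The splitter of a vertex of depth $i$ becomes active at the time of that vertex and departs at step $(i+1)L$. In each step $iL+\ell$, $1\le\ell\le L$, it has $\Delta$ links, and port $p$ serves the child $(\ell,p)$. If this child has a splitter, the link goes to that splitter. Otherwise the child's leaves lie in one $I\in\Pi$, and the link goes to the collector $(I,p)$.

The splitter of the top vertex is the *root*. In step $0$ it receives a multiset of messages from earlier cells.

**Collectors.** The collector $(I,p)$ becomes active in the first step in which a link goes to it, if there is such a step. It departs at step $P-1$ with one link, to the courier of $I$.

**Ballast.** There are $g$ ballast nodes, active from time $1$. In step $1$ the root has $g$ additional ports, one leading to each of them. They depart at step $P-1$, each with one link to the ballast courier.

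**Couriers.** There is one courier for each $I\in\Pi$, and one for the ballast. Couriers become active at time $P-1$. They depart at step $P$, each with one link to the root of a later cell.

There are no other links. Every link ends at a remaining node, and every departing node has a link.

**Intuition.** With too few symbols, many leaves of the tree carry the same message. This alone is not enough, because the handoff condition forbids discarding the other messages, and they could reveal how many copies were delivered. Intervals resolve this difficulty. An interval can be collected through few nodes, and its courier's message depends on that interval alone. Two pigeonhole arguments then allow a cell to emit any number, up to $r$, of extra copies of one message while all its other outputs stay the same.

### 6.2 The Converse

Put
$$\Lambda=\min\big\{\log N,\ \min\{C,D\}\log\min\{n,C+D\}\big\}.$$

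**Theorem 3 (strong converse).** *For every $\delta\in(0,1/2)$ there are $\gamma>0$ and $c_0$ with the following property. Let $n,C,D\ge c_0$ and $B\le\gamma\Lambda$. For every deterministic algorithm of rate $B$, there are initial states in $\{0,K\}$ and two admissible networks such that:*

1. *at all times, $q[k]\le\delta K$ in the first network and $q[k]\ge(1-\delta)K$ in the second;*
2. *for infinitely many $k$, some node belongs to $\mathcal R[k-1]$ in both networks and has the same output at time $k$ in both.*

**PROOF.** See Appendix B. $\square$

Hence, in one of the two networks, infinitely many of the required estimates are missing or lie at least $(1/2-\delta)K$ from every value that $q$ ever takes. By comparison, the constant estimate $K/2$ has error at most $K/2$.

**Proof of Theorem 1.** Apply Theorem 3 with $\delta=1/4$. Since $\lceil K/4\rceil<\lfloor3K/4\rfloor$ for $K\ge3$, no output is valid in both networks. Hence $B^*>\gamma\Lambda$. Under (1), $\log\min\{n,C+D\}\ge\varepsilon\log n$, which gives the lower bound.

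Under (1) we also have $\log(nDK)=O(\log n)$. So routine (I) has rate $O(\log N)$, routine (II) has rate $O(D\log n)$, and routine (III) has rate $O(C\log n)$ when $C\le D$. The best of the three gives the upper bound. $\square$

**Remark 3 (acknowledgments).** The proof of Theorem 3 also works with $L=1$, if $C+D$ is replaced by $C$ in $\Lambda$. Every node then transmits only in the step in which it departs. A reply sent back along a link after the transmission therefore has no effect. Thus, for $C\ge n^\varepsilon$, Theorem 1 remains true with acknowledgments of unlimited length.

## 7 The Data Rate of a General Function

Fix $K\ge1$. The *histogram* of the initially active nodes is the nonzero vector $\nu\in\mathbb Z_+^{K+1}$ that counts how many of them hold each value. For a function $f$ of the histogram, define $B^*(f)$ like $B^*$, with required output $f(\nu)$. Call $f$ *scale-invariant* if $f(t\nu)=f(\nu)$ for all $\nu$ and all positive integers $t$.

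**Theorem 4 (classification).** *Fix $K$, $f$ and $\varepsilon$. Suppose that (1) holds with a sufficiently large $c_0=c_0(f)$. Then, with constants depending on $K$, $f$ and $\varepsilon$:*

1. *If $f$ depends only on the support of $\nu$, then $B^*(f)\le K+1$.*
2. *If $f$ is scale-invariant and does not depend only on the support, then*
$$B^*(f)=\Theta\big(\min\{\log N,\ \min\{C,D\}\log n\}\big).$$
3. *If $f$ is not scale-invariant, then $B^*(f)=\Theta(\log N)$. In particular, no finite rate suffices when $N=\infty$.*

**PROOF.** See Appendix C. $\square$

The maximum is of the first kind. The mean, the median and the majority value are of the second. The sum and the number of nodes are of the third.

## 8 Conclusions

Perpetual churn imposes a minimum data rate on deterministic averaging. In the regime (1), we determined this rate up to a constant factor and attained it in polynomial time.

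When both $C$ and $D$ are $n^{o(1)}$, our bounds can differ by a logarithmic factor. We have not determined the optimal convergence time, or the rate needed to report $q[k]$ for every $k$ with bounded delay. The converse also does not cover senders that learn their neighbors' identifiers before transmitting, or finite pools whose nodes keep their memory between stays.

## Appendices

### A Proof of Theorem 2

We first prove (2) for each routine, and then analyze the phases. Different stays of a returning node are treated as different nodes.

Suppose that no fusion occurs during $\mathrm{Select}$. A packet leaves its host only when the host departs, so each node hosts at most one packet during the whole routine. It therefore suffices to show that each label is held by at most $|S|$ nodes, and that some packet of $T$ records a label.

**Routine (I).** Both facts are immediate. The routine lasts $D$ steps.

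**Routine (II).** The empty word has $|S|$ holders. A holder of $\lambda0$ previously held $\lambda$. For $p\ge1$, a holder of $\lambda p$ is the endpoint of port $p$ of a holder of $\lambda$. By induction, every word has at most $|S|$ holders.

By Assumption 3, every host has a word after $D$ steps. The letters lie in $\{0,\dots,n-1\}$, so a word takes $O(D\log n)$ bits. The routine lasts $2D$ steps.

**Routine (III).** A prefix precedes its extensions in the order used for $X$. So keeping the first $M$ elements of a prefix-closed set of tags gives a prefix-closed set. The operation "take the union and keep the first $M$ elements" is associative, commutative and idempotent. Hence all tagged nodes still active at the end of a round know the same list $F$.

Each element of such a list is described by its last hop, together with either a name or the position of its parent in the list. Since $C\le D$, lists and tags take $O((C+1)\log(nD))$ bits.

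The name $(\rho,0)$ has $|S|$ holders. A tag $\lambda(t,p)$ is adopted only by endpoints of port $p$ of the holders of $\lambda$ in step $t$. A name $(\rho,i)$ with $i\ge1$ is given only to holders of one tag. By induction on time, every label is held by at most $|S|$ nodes over the whole routine.

Call a round *full* if at least $M$ nodes adopt a tag in it. We claim that, by the end of a full round, at least $M$ of these nodes have a name or have departed.

- If $|X|\ge M$, each of the $M$ elements of $F$ was adopted in this round. Different elements were adopted by different nodes, since a node adopts at most one tag per round. Each of these nodes gets a name unless it departs.
- If $|X|<M$, then $F=X$, and every tagged node gets a name unless it departs.

At most $2C$ nodes arrive during a round. So a full round decreases the number of unnamed active nodes by at least $M-2C=C+1$. This number is initially at most $n<J(C+1)$, so some round is not full.

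In that round no tag has $M$ hops, since its prefixes would have been adopted by $M$ nodes. Hence every labelled node transmits throughout part 2. By Assumption 3, every host has a label at the end of part 2, so every packet of $T$ records one. The routine lasts $(2J+1)D$ steps.

**The phases.** We show that, at the start of every phase, all masses are nonzero, their sum is $\sum_{v_j\in\mathcal V[0]}(x_j,1)$, and some packet is marked. Let $\Phi$ be the number of packets plus the number of marked packets. Initially $\Phi\le2n$. We also show that $\Phi$ decreases in every phase that accepts no output.

Suppose that a fusion occurs during Stages 1–5. Then an alarm is set at the start of Stage 6, and all packets discard their drafts. The masses and marks have changed only through fusions. So the invariant holds, and $\Phi$ has decreased.

Suppose that no fusion occurs during Stages 1–5. There are three cases.

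- All packets are in $S$. Then the total mass is $|S|u$, so $u=(y,z)$ satisfies $y/z=q[0]$.
- Stages 3–5 run and $S'=S$. Then (2) gives $|S|=|S'|\le|T'|\le|S|$. The drafts add $|S|u'$ to the total mass and remove $|T'|u'$, so they preserve it. They delete the nonempty set $T'$ and keep $S$ marked.
- Stages 3–5 run and $S'\ne S$. Then the drafts keep all masses, and the marked set becomes the nonempty proper subset $S'$ of $S$.

In each case no alarm is flooded, and all packets adopt their drafts. Fusions during Stage 6 preserve the sum of the draft masses and the existence of a draft mark. They do not increase the resulting value of $\Phi$. Thus either a correct output is accepted, or the invariant holds and $\Phi$ decreases.

An output is therefore accepted within $2n$ phases. A phase consists of four floods and two calls of $\mathrm{Select}$, which gives the stated times. From then on some host always knows the output. By Assumption 3, after $D$ more steps every node of $\mathcal R[k-1]$ knows it at every time $k$.

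A message contains at most one flood value or label, one packet, and the output. Masses take $O(\log(nK))$ bits, which gives the stated rates. $\square$

### B Proof of Theorem 3

We prove a more general statement, which is also used in Appendix C.

**Proposition 1.** *For all $r,s\ge2$ there are $\gamma>0$ and $c_0$ with the following property. Let $n,C,D\ge c_0$, let $B\le\gamma\Lambda$, and let $\xi_1,\dots,\xi_s$ be distinct input values. For every deterministic algorithm of rate $B$, there are initial states in $\{\xi_1,\dots,\xi_s\}$ and admissible networks $\mathcal G(w)$, $w\in\{1,\dots,r\}^s$, such that:*

*(a) at time $0$, exactly $w_a$ active nodes of $\mathcal G(w)$ hold $\xi_a$, for each $a$;*

*(b) at every time, the active nodes of $\mathcal G(w)$ form groups whose sizes differ by a factor of at most two, where $w_a$ groups consist of nodes holding $\xi_a$, for each $a$;*

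*(c) for infinitely many $k$, some node belongs to $\mathcal R[k-1]$ and has the same observations at time $k$ in all the networks $\mathcal G(w)$.*

To obtain Theorem 3, take $s=2$, $(\xi_1,\xi_2)=(0,K)$ and $r=\lceil2/\delta\rceil$. By (b), the fraction of active nodes holding $K$ in $\mathcal G(r,1)$ is always at most $2/r\le\delta$. The network $\mathcal G(1,r)$ is symmetric, and (c) gives the equal outputs.

We now prove the proposition. Put $c=2^B$ and $P=\lfloor D/(r+s+1)\rfloor$. The parameters $h,L,\Delta$ are chosen in B.4.

#### B.1 Duplicating a message

A *team* assigns a different node of the pool to every role that can occur in a cell, over all partitions $\Pi$. There are at most $Z$ splitter roles, at most $Z^2(\Delta+1)$ roles for collectors and interval couriers, and $g+1$ roles for the ballast and its courier. Since $\Delta\le Z$, a team needs at most $13rZ^3$ nodes.

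Fix a team, its initial states, the starting time of the cell, and the multiset $\mu$ that the root receives.

**Lemma 1.** *The message of the ballast courier does not depend on $\Pi$. The message of the courier of $I\in\Pi$ is a function $\varphi(I)$ of $I$ alone.*

**PROOF.** The identity, active times and out-degrees of a splitter are determined by its vertex. The root receives only $\mu$. Every other splitter receives only one message, from the splitter of its parent. By induction on depth, the message sent for a given vertex is the same for all partitions in which it is sent. The messages sent to the ballast are also independent of $\Pi$, which proves the first claim.

The message for a vertex goes to a collector of $I$ exactly when all leaves of the vertex lie in $I$ and not all leaves of its parent do. This set of vertices depends only on $I$. It determines which collectors of $I$ exist, when they arrive, and what they receive in each step. Hence it determines the observations of the courier of $I$. $\square$

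The function $\varphi$ is defined on all nonempty proper intervals of leaves, since each belongs to a partition with two or three parts.

**Lemma 2.** *Suppose that $Z\ge4rc^2$. There are a message $e$, a multiset $\sigma$ of $2r+1$ messages, and partitions $\Pi_0,\dots,\Pi_r$ with $|\Pi_j|=2r+1+j$, such that the interval couriers of $\Pi_j$ send exactly $\sigma$ and $j$ additional copies of $e$.*

**PROOF.** Divide the first $rc(c+2)$ leaves into $rc$ blocks of length $c+2$. This is possible because $rc(c+2)\le3rc^2<Z$.

Consider a block $[\omega-c-2,\omega)$. Among the $c+1$ intervals $[\alpha,\omega)$ with $\omega-c-2<\alpha<\omega$, two have the same value of $\varphi$. So the block contains positions $\alpha<\beta$, both after its first leaf, with
$$\varphi([\alpha,\omega))=\varphi([\beta,\omega)). \tag{3}$$
Color the block with $\varphi([\alpha,\beta))$. There are $rc$ blocks and at most $c$ colors, so some $r$ blocks have the same color $e$. Let $(\alpha_i,\beta_i,\omega_i)$, $1\le i\le r$, be their positions from left to right.

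Let $\Pi_0$ consist of the $r$ intervals $[\alpha_i,\omega_i)$ and the $r+1$ gaps
$$[0,\alpha_1),\quad[\omega_1,\alpha_2),\quad\dots,\quad[\omega_r,Z).$$
All gaps are nonempty. Let $\sigma$ be the multiset of the values of $\varphi$ on $\Pi_0$.

Obtain $\Pi_j$ by cutting $[\alpha_i,\omega_i)$ at $\beta_i$ for every $i\le j$. By (3), the right part yields the message that the uncut interval yielded. The left part yields $e$. By Lemma 1, no other message changes. $\square$

Fix one such choice for each team, starting time and $\mu$. Its *signature* is $(b,e,\sigma)$, where $b$ is the message of the ballast courier. There are at most $c^{2r+3}$ signatures.

#### B.2 The networks

For each *type* $a\in\{1,\dots,s\}$ and each parity, reserve $rc^{2r+3}$ teams whose nodes hold $\xi_a$. All these teams are disjoint. This is possible if
$$N\ge26\,s\,r^2c^{2r+3}Z^3. \tag{4}$$
The other nodes of the pool hold $\xi_1$ and never become active.

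Period $i\ge0$ starts at time $iP$. In $\mathcal G(w)$ it has cells $(a,l)$ for $1\le a\le s$ and $1\le l\le w_a$. Types are taken cyclically modulo $s$, and $l$ is taken cyclically modulo $w_a$.

We maintain the following property: every root of type $a$ in period $i$ receives a multiset $\mu_a[i]$ that depends on neither $l$ nor $w$. For $i=0$ this multiset is empty.

Given $\mu_a[i]$, the pigeonhole principle gives $r$ teams of type $a$, of the parity of $i$, with a common signature $(b_a,e_a,\sigma_a)$. Choose them independently of $w$, and let the $l$-th play the cell $(a,l)$. The cell $(a,1)$ uses its team's partition $\Pi_{w_{a+1}}$. Every other cell uses its team's partition $\Pi_0$. The couriers are linked to roots of period $i+1$ as follows.

- The $2r+1$ couriers of $(a,l)$ that send $\sigma_a$ go to the root $(a,l)$.
- The ballast courier of $(a,l)$ goes to the root $(a,l+1)$.
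- The $w_{a+1}$ additional couriers of $(a,1)$ go one each to the roots of type $a+1$.

Every root of type $a$ in period $i+1$ then receives the multiset sum
$$\mu_a[i+1]=\sigma_a+\{b_a\}+\{e_{a-1}\},$$
so the property is maintained.

A node used in period $i$ is inactive at time $(i+1)P+1$, which precedes period $i+2$. Thus a reused node does start afresh. If $N=\infty$, we may reserve new teams for every period, and then no node ever returns.

Only the roots are active at time $0$, which gives (a). The root $(1,1)$ of period $i$ is the same node, with the same observations, in all the networks. It belongs to $\mathcal R[iP]$, which gives (c).

#### B.3 Admissibility

Put $A=80r^2s(r+s+2)$, and suppose that
$$A\Delta\le\min\{n,C\},\qquad Ah\le C,\qquad AhL\le D. \tag{5}$$
Then $P\ge hL+2$, as a cell requires. Assumption 2 holds by construction.

**Population.** A partition has at most $3r$ cuts. The leaves of a vertex with a splitter straddle a cut, so there are at most $3r$ splitters at each depth. Splitters of at most two depths are active together. Hence, at each of the relative times $1,\dots,P-1$, a cell has its $g$ ballast nodes and at most
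$$6r+(3r+1)\Delta+(3r+2)\le g$$
other active nodes.

At a positive multiple of $P$, group the couriers of each cell $(a,l)$ with the next root $(a,l)$. These groups contain all active nodes and have between $2r+3$ and $3r+3$ members. At time $0$, each group is a single root. This proves (b). The population is at most $2rsg=20r^2s\Delta\le n$.

**Churn.** A cell has at most $3rh+2g$ nodes, and all of them become active within its period. Any $D$ consecutive times meet at most $D/P+2\le2(r+s+2)$ periods. The number of arrivals at these times is therefore at most
$$2(r+s+2)\,rs\,(3rh+20r\Delta)\le A\max\{h,\Delta\}\le C .$$

**Flooding.** Let $v\in\mathcal V[k]$, where $iP\le k<(i+1)P$. Call a node *reached* if $v$ reaches it by the end of that node's first step. Following handoffs from $v$ shows that some root of period $i+1$ is reached.

Every non-root node of a cell receives, in its first step, a message from an older node of that cell. So if a root is reached, its whole cell is reached. Consequently, a reached root $(a,l)$ leads to the roots $(a,l)$ and $(a,l+1)$ of the next period. A reached root $(a,1)$ also leads to all roots of type $a+1$ of the next period.

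Thus some root $(a,1)$ is reached in period $i+r$, and all roots are reached in every period from $i+r+s$ on. Now $k+D-1\ge(i+r+s)P$. Couriers depart in the first step of the following period, so every node of $\mathcal R[k+D-1]$ belongs to a cell of period $i+r+s$ or later. It is therefore reached by time $k+D$, and Assumption 3 holds.

#### B.4 Choice of parameters

It remains to satisfy (4), (5) and $Z\ge4rc^2$. Put $m=\min\{C,D\}$ and $n'=\min\{n,C+D\}$, and take $c_0\ge64A^2$. The triple
$$h^*=\lfloor m/A\rfloor,\qquad L^*=\lfloor D/m\rfloor,\qquad\Delta^*=\lfloor\min\{n,C\}/A\rfloor$$
satisfies (5), with $h^*\ge m/(2A)$ and $\Delta^*\ge2$. Moreover,
$$L^*\Delta^*\ge\frac{D\min\{n,C\}}{4Am}\ge\frac{\min\{n,\max\{C,D\}\}}{4A}\ge\frac{n'}{8A}\ge\sqrt{n'} .$$
Hence $h^*\log(L^*\Delta^*)\ge\Lambda/(4A)$.

Take $\gamma=\min\{1/(16A),\,1/(4r+30)\}$. Since $\Lambda\ge\log c_0$, a sufficiently large $c_0$ gives
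$$\log(4rc^2)\le\log(4r)+\frac{\Lambda}{8A}\le\frac{\Lambda}{4A}.$$
So this triple satisfies $Z\ge4rc^2$.

Consider the triples with $h,L\ge1$ and $\Delta\ge2$ that are coordinatewise at most $(h^*,L^*,\Delta^*)$ and satisfy $Z\ge4rc^2$. Choose a minimal one. It satisfies (5), and it is not $(1,1,2)$. Decreasing one coordinate by one, within the allowed range, gives a number of leaves $Z'<4rc^2$ with $Z\le Z'^2$. Hence $Z\le(4rc^2)^2$.

The right side of (4) is therefore at most $26sr^2(4r)^6c^{2r+15}$. By the choice of $\gamma$, we have $c^{2r+15}\le\sqrt N$. Since $N\ge n\ge c_0$, condition (4) holds when $c_0$ is large enough. This proves Proposition 1 and Theorem 3.

For Remark 3, take $L^*=1$ instead and use $\Delta^*\ge\sqrt{\min\{n,C\}}$. $\square$

### C Proof of Theorem 4

**Case 1.** Each node forwards the set of time-$0$ values that it has heard of, which takes $K+1$ bits. By Assumption 2, each of these values is always known to some active node. By Assumption 3, every node of $\mathcal R[k-1]$ knows the whole set at every time $k\ge D$.

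**Case 2.** Run Algorithm 1 with the unit vector of index $x_j$ as the initial mass of $v_j$. Masses then take $O(K\log n)$ bits. By Appendix A, the accepted vector $u$ satisfies $\nu=|S|u$, so $f(\nu)=f(u)$. This gives the upper bound.

For the lower bound, choose histograms $\nu,\nu'$ with the same support and $f(\nu)\ne f(\nu')$. By scale invariance, the support has $s\ge2$ elements. Apply Proposition 1 to these $s$ values, with $r$ the largest entry of $\nu$ and $\nu'$. By (a), two of the networks have initial histograms $\nu$ and $\nu'$. By (c), the algorithm fails on one of them.

**Case 3.** For the upper bound, use unit-vector masses and routine (I), with one preliminary flood. Each packet stores the identifier of its creator, and a fusion keeps the smallest. After a flood of the smallest identifier, only the packet storing it stays marked. Then $|S|=1$ in every phase, so the accepted vector is $\nu$ itself. The rate is $O(\log N+K\log n)=O(\log N)$.

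For the lower bound, choose $\nu$ and $t\ge2$ with $f(t\nu)\ne f(\nu)$. List the values counted by $\nu$, with repetitions, as $\xi_1,\dots,\xi_s$. Put $P=\lfloor D/(t+s+1)\rfloor$.

We use simpler cells, each consisting of a root and three couriers. The root is active from relative time $0$ and departs at step $P-1$, with one link to each courier. The couriers become active at time $P-1$ and depart at step $P$. Those of the cell $(a,l)$ go to the roots $(a,l)$, $(a,l+1)$ and $(a+1,l)$ of the next period. Every type has $w$ cells, where $w=1$ in one network and $w=t$ in the other.

The signature of a team is now its triple of outgoing messages, so there are at most $8^B$ signatures. If $N\ge8st\cdot8^B$, we can reserve $t\cdot8^B$ teams of four nodes for each type and parity. As in B.2, we choose in each period $t$ teams of each type with a common signature. The roots of each type then receive the same multiset in both networks, whose initial histograms are $\nu$ and $t\nu$.

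The population is at most $4st$, and at most $8st(t+s+2)$ nodes arrive at any $D$ consecutive times. Each root reaches all roots within $t+s-2$ periods, so Assumption 3 follows as in B.3. Both networks are therefore admissible for large $c_0$, and the algorithm fails on one of them. Hence no finite rate suffices if $N=\infty$, and otherwise $B^*(f)>\frac13\log\big(N/(8st)\big)$. $\square$
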